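# Unbiased Co-Design Gradients with Polynomial Variance for Accessible Chaotic Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-design chooses the physical parameters of a system together with the policy that runs it. Gradient-based co-design needs derivatives of the return with respect to the design, and both standard estimators can fail. Pathwise derivatives explode under chaos and miss the effect of switching. Likelihood ratios are unavailable when the design acts on coordinates that carry no noise.

For simulators with Gaussian noise and bounded one-step derivatives, we construct an unbiased estimator that lets the noise absorb a design change over several steps. It uses one rollout and no critic. Its size is polynomial in the horizon and in a condition number $K$ of the linearized rollout, with no explicit dependence on the design dimension.

We also prove a converse for estimators that use values and gradients of a trajectory reward on sampled rollouts. Unbiased estimators with polynomial moments of every order exist for all perturbations of the dynamics if and only if $K$ has such moments. This holds for simulators with a compact state space that are accessible from their noise, however chaotic they are. They include generic smooth plants with a single noisy actuator. Hard switching is allowed when the noise moves the state across the switching surfaces transversally.

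For these simulators, given a nondegenerate inner optimum and an accurate inner solver, co-design reaches an $\epsilon$-stationary design of the infinite-horizon objective with a number of rollouts polynomial in $1/(1-\gamma)$ and $1/\epsilon$.

## 1 Introduction

Co-design is the joint choice of a system and of its controller. When the controller is trained by reinforcement learning (RL) and the design is judged by a different reward, it is a bilevel problem. Anand et al. (2026) showed how to obtain its gradient from a differentiable simulator, so that every rollout informs all design parameters.

Their method rests on pathwise derivatives, and they identify two weak points. Contact and switching have to be smoothed, and stiff or chaotic dynamics degrade the derivatives. They limit the damage by stopping the derivative after $H$ steps and using a critic for the rest. Their convergence bound then has a floor made of critic terms weighted by $\gamma^H$, while the variance can grow exponentially in $H$.

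For policy parameters there is a way out. A Gaussian policy has a likelihood-ratio gradient whose variance is polynomial in the horizon for bounded rewards, whatever the dynamics. For design parameters this estimator is usually missing. In an underactuated system, changing a mass or a stiffness moves coordinates that receive no noise, and the trajectory laws of two nearby designs can be mutually singular. One can randomize the design itself, but that is black-box search again.

In this work we ask when the design gradient can be estimated without bias at a cost polynomial in the horizon. The answer depends on whether the noise can cancel a perturbation along the sampled trajectory. The noise does not have to act on the perturbed coordinate directly, and the cancellation may use knowledge of the whole rollout.

Our contributions are:

1. An unbiased estimator of design derivatives of every order, with bounds in terms of one condition number $K$ (Theorem 1).
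2. A lower bound for first-order estimators of trajectory rewards. If any unbiased one has polynomial moments for all perturbations of the dynamics, then ours does too (Theorem 2, Corollary 1).
3. Polynomial moment bounds for accessible simulators on compact state spaces, including generic smooth plants and transversal switching (Theorem 3, Proposition 1).
4. A convergence bound for co-design on these simulators with no truncation or critic term, assuming a nondegenerate inner optimum and an inner solver that approximates it (Theorem 4).

## 2 Related Work

The failure of pathwise gradients under chaos and stiffness is documented by Parmas et al. (2018), Metz et al. (2021) and Suh et al. (2022), and surveyed by Shu et al. (2026). One remedy truncates the derivative and relies on a critic (Xu et al., 2022; Anand et al., 2026). Another mixes it with a likelihood ratio (Parmas et al., 2018; Suh et al., 2022; Onoda et al., 2026), which requires that a likelihood ratio exists. Other recent co-design gradients appear in Srivastava (2026) and Anand and Gros (2026).

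The closest estimator is the path-kernel method of Ni (2025). It gradually transfers a state perturbation to the noise of a nondegenerate diffusion. We allow degenerate noise, and Proposition 2 shows that a transfer that does not look ahead can then fail exponentially.

Several of our ingredients are known.

- Trading a perturbation for a shift of the noise is Malliavin integration by parts. It was applied to sensitivities by Fournié et al. (1999), and to control with degenerate noise on a fixed horizon by Gobet and Munos (2005).
- Partial compensation over long times is due to Hairer and Mattingly (2006) and underlies the linear response theory of Hairer and Majda (2010). Kuksin et al. (2020) use almost sure controllability of the linearization to make badly controllable time windows rare. The proof of Theorem 3 borrows this idea.
- Least-norm tangent trajectories come from least-squares shadowing (Wang et al., 2014).
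- Computing a divergence in an ambient space is the device behind mean-force formulas in molecular dynamics (Ciccotti et al., 2005).
- Moving the samples along with a discontinuity is used by Peng et al. (2018) and Bangaru et al. (2020).
- Parmas and Sugiyama (2021) describe estimators built from values and gradients as probability flows.

To our knowledge, the bound in terms of $K$, the matching lower bound and the resulting characterization are new, as is the guarantee for generic underactuated plants.

## 3 Background

### 3.1 The Co-design Gradient

Let $\theta$ be the design and $\phi$ the policy parameters. Let $J^\pi(\phi,\theta)$ and $J^{\mathrm D}(\phi,\theta)$ be the expected returns, with discount $\gamma\in(0,1)$, of the policy reward and the design reward. If $\phi^\star(\theta)$ is a nondegenerate local maximizer of $J^\pi$, the implicit function theorem gives the gradient of $\mathcal J(\theta)=J^{\mathrm D}(\phi^\star(\theta),\theta)$ as

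$$
\nabla\mathcal J=g_\theta-B^\top A^{-1}g_\phi . \tag{1}
$$

Here $g_\theta$ and $g_\phi$ are the partial gradients of $J^{\mathrm D}$, $A=\partial^2_{\phi\phi}J^\pi$, and $B=\partial_\theta\nabla_\phi J^\pi$. Co-design therefore needs first and second derivatives of expected returns. Until Section 4.5, $\theta\in\mathbb R^d$ stands for all parameters that we differentiate.

### 3.2 Pathwise Derivatives

Substituting the policy into the simulator gives the closed loop

$$
s_{t+1}=f_t(s_t,w_t,\theta),\qquad t=0,\dots,T-1 .
$$

The state $s_t$ lies in $\mathbb R^n$ and $s_0$ is fixed. The $w_t\in\mathbb R^m$ are independent standard Gaussian vectors that collect exploration and process noise. We allow $m<n$.

The pathwise estimator propagates $\mathrm ds_t/\mathrm d\theta$ at fixed noise. It contains products of up to $T$ Jacobians $\partial_sf_t$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

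## 4 Unbiased Design Gradients

We first describe the simulators (Section 4.1) and the estimator (Section 4.2). We then give the lower bound (Section 4.3), a sufficient condition for polynomial variance (Section 4.4), and the application to co-design (Section 4.5).

### 4.1 Simulators with Switching

Let $I\subseteq\{1,\dots,n\}$ be a possibly empty set of *switching coordinates*, such as contact gaps. The dynamics may jump when one of them changes sign.

Write a trajectory as $z=(s_1,\dots,s_T,w_0,\dots,w_{T-1})\in\mathbb R^q$, where $q=(n+m)T$. We treat its entries as free variables, and call $z$ a *rollout* if it obeys the dynamics. Let $\Omega$ be the open set of $z$ with no vanishing switching coordinate. Define

$$
\tilde\partial_i=\tau_i\frac{\partial}{\partial z_i},\qquad
\tau_i=\begin{cases}\tanh z_i&\text{if $z_i$ is a switching coordinate,}\\ 1&\text{otherwise.}\end{cases}
$$

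Let $\tilde\nabla$ be the corresponding gradient, and put $\tilde\partial_\zeta=\sum_i\zeta_i\tilde\partial_i$. Without switching these are ordinary derivatives.

**Assumption 1 (Piecewise smooth simulator).** The parameter ranges over an open convex set $\Theta$. Each $f_t$ is $C^\infty$ wherever no switching coordinate of the state vanishes. For every $\theta$, the states of a rollout almost surely avoid the switching surfaces. For each $j\ge1$, a constant $L_j$ bounds, along all rollouts, every $j$-fold derivative of $f_t$ taken along the fields $\tilde\partial_i$ and unit directions in $\theta$.

A *trajectory reward* is a smooth function $F$ on $\Omega\times\Theta$, and $J(\theta)=\mathbb E F$ is its mean over rollouts. A rollout that hits a switching surface receives reward zero. We use two special classes:

- $F$ is *additive* if $F=\sum_{t<T}R(s_t,w_t,\theta)$, where $R$ and each of its derivatives of the above kind is bounded.
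- $F$ is a *test reward* if it does not depend on $\theta$, has compact support in $\Omega$, and satisfies $|F|\le1$ and $\|\tilde\nabla F\|\le1$.

### 4.2 The Least-Norm Estimator

Let $c(z,\theta)\in\mathbb R^{nT}$ be the residual of the dynamics, $c_t=s_{t+1}-f_t(s_t,w_t,\theta)$. Let $D$ be its Jacobian with respect to the $\tilde\partial_i$. Write $\Gamma_t=\Gamma(s_t)$ for the diagonal matrix of the weights $\tau_i$ of $s_t$. Put $P_t=(\partial_sf_t)\Gamma_t$ and $G_t=\partial_wf_t$. Then

$$
\big(D(S,u)\big)_t=\Gamma_{t+1}S_{t+1}-P_tS_t-G_tu_t,\qquad S_0=0 .
$$

On $\Omega$ the $\Gamma_t$ are invertible, so $D$ has full row rank. Define

$$
D^+=D^\top(DD^\top)^{-1},\qquad K=\|D^+\|,\qquad X=-D^+\partial_\theta c\in\mathbb R^{q\times d}.
$$

For a direction $v$, the vector $Xv=(S,u)$ is the smallest joint change of states and noise that keeps the dynamics satisfied, to first order, when $\theta$ moves along $v$. Backpropagation solves the same equation with $u=0$.

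Let $b_i=\tau_i'(z_i)$ on state coordinates and $b_i=-z_i$ on noise coordinates. Let $X_i$ be the $i$th row of $X$. The estimator is the row vector

$$
\mathcal LF=\partial_\theta F+(\tilde\nabla F)^\top X+F\Big(b^\top X+\sum_{i=1}^q\tilde\partial_iX_i\Big), \tag{2}
$$

evaluated on a rollout. We write $\mathcal L_vF=(\mathcal LF)v$.

**Theorem 1 (Unbiased design derivatives).** Let Assumption 1 hold.

(a) On every rollout in $\Omega$,

$$
\|\mathcal LF\|\le\|\partial_\theta F\|+CK\sqrt T\,\|\tilde\nabla F\|+CK^2\big(T+\sqrt T\|w\|\big)|F| .
$$

(b) For every test reward, $\nabla J=\mathbb E\,\mathcal LF$. The same holds whenever $F$, $\tilde\nabla F$ and $\partial_\theta F$ are bounded, provided $\mathbb EK^p$ is locally bounded in $\theta$ for some $p>2$. This proviso is automatic without switching.

(c) Suppose $F$ is additive and every moment of $K$ is locally bounded in $\theta$. Then $J$ is $C^\infty$, and for unit vectors $v_1,\dots,v_j$,

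$$
\partial_{v_1}\cdots\partial_{v_j}J=\mathbb E\,\mathcal L_{v_1}\cdots\mathcal L_{v_j}F,\qquad
|\mathcal L_{v_1}\cdots\mathcal L_{v_j}F|\le C_j\,(T+K+\|w\|)^{C_j}.
$$

The constants depend only on $n$, $m$, $j$ and the bounds on $f_t$ and $R$. They do not depend on $T$ or $d$.

The proof is in Appendix A. Gaussian integration by parts requires the divergence of $u$ as a function of the noise. Computed by the chain rule, this divergence contains the exploding Jacobian products. It equals a divergence taken with states and noise as independent variables, and no such product occurs there.

**Implementation details.** The sum in (2) is the mean of $\zeta^\top\tilde\partial_\zeta X$ over uniform $\zeta\in\{\pm1\}^q$ (Hutchinson, 1989). Using one random $\zeta$ preserves the expectation, and the proof of (a) gives the same bound for each $\zeta$. Substituting $X=-D^+\partial_\theta c$ gives Algorithm 1, which never forms $X$.

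> **Algorithm 1: Least-norm design gradient from one rollout**
>
> 1. Sample a rollout and factorize the block-tridiagonal matrix $DD^\top$.
> 2. Draw $\zeta\in\{\pm1\}^q$. Compute $\beta=(DD^\top)^{-1}D\zeta$ and, by forward-mode differentiation, $\dot\beta=\tilde\partial_\zeta\beta$.
> 3. Compute $\lambda=(DD^\top)^{-1}D(\tilde\nabla F+Fb)+F\dot\beta$.
> 4. Return $\partial_\theta F-\lambda^\top\partial_\theta c-F\,\beta^\top\partial_\theta(\tilde\partial_\zeta c)$, using one reverse-mode pass.

The cost is $O(T(n+m)^3)$ arithmetic operations and $O(n)$ differentiation passes through each $f_t$. The design dimension enters only through the cost of evaluating the simulator and the reward.

### 4.3 A Matching Lower Bound

A *first-order estimator with $M$ rollouts* draws $M$ noise sequences. Each is standard Gaussian, and their joint law is arbitrary but does not depend on the reward. The estimator observes $F$ and $\tilde\nabla F$ on the resulting rollouts and returns a number. It may be randomized and nonlinear, and it may know the simulator completely.

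**Theorem 2 (Lower bound).** Let Assumption 1 hold, and fix $\theta$, $v$ and $p>1$. Suppose a first-order estimator with $M$ rollouts estimates $\partial_vJ(\theta)$ with $L^p$ error at most $V$ for every test reward. Then, for all $x>0$,

$$
\mathbb P(\|Xv\|>x)\le \frac{32MV}{x}.
$$

If the estimator is unbiased for every test reward, then

$$
\mathbb P(\|Xv\|>x)\le\Big(\frac{32MV}{x}\Big)^p .
$$

A *kick* is an extra scalar parameter that is added to one coordinate of one $f_t$ and differentiated at zero. Kicks are the elementary ways in which a design can perturb the dynamics.

**Corollary 1 (Characterization).** Fix $\theta$ and a simulator that satisfies Assumption 1 for all $T$ with the same constants. The following are equivalent. All polynomials are in $T$ and may depend on $p$.

(a) For every $p>1$, $\|K\|_p$ is polynomially bounded.

(b) For every $p>1$, each kick has an unbiased first-order estimator on test rewards. The number of rollouts and the $L^p$ error are polynomially bounded, uniformly over kicks and test rewards.

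(c) The estimator (2) has this property with one rollout, for the kicks and also for the full gradient in $\theta$.

Both results are proved in Appendix B.

### 4.4 Accessible Simulators

We now give a condition on the dynamics that implies (a). Fix a smooth $\chi:\mathbb R\to[-1,1]$ that equals the sign function outside $(-1,1)$. For a smooth map $\bar f$, consider

$$
f_t(s,w,\theta)=\bar f\big(s,w,\theta,\chi(s^I/\ell)\big),\qquad \ell\in[0,1].
$$

Here $\chi$ acts on each switching coordinate, and $\chi(\cdot/0)$ means the sign. Thus $\ell=0$ is hard switching and small $\ell$ is a stiff smoothing. We take $s_0$ off the switching surfaces.

**Assumption 2 (Accessibility).** The set $\Theta$ is bounded, open and convex, and the following hold.

(a) *Compactness.* For a compact set $\mathcal S\ni s_0$, the map $\bar f$ sends $\mathcal D=\mathcal S\times\mathbb R^m\times\bar\Theta\times[-1,1]^I$ into $\mathcal S$. Its derivatives of each order are bounded on $\mathcal D$.

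(b) *Transversality.* For some $\kappa\ge0$, on $\mathcal D$,
$$
\partial_w\bar f\,(\partial_w\bar f)^\top+\Gamma(\bar f)^2\succeq e^{-2\kappa(1+\|w\|)}\,\mathrm{Id}.
$$

(c) *Rank.* There is a $k$ with the following property. Start from any $s\in\mathcal S$ with any $\theta\in\bar\Theta$, and fix the last argument of $\bar f$ at each step to any value in $\{\pm1\}^I$. Then $(w_0,\dots,w_{k-1})\mapsto s_k$ has rank $n$ almost everywhere.

Condition (b) says that the current noise can move, independently, those switching coordinates that are about to vanish. It holds trivially without switching. Nothing is assumed about stability, mixing or hyperbolicity.

**Theorem 3 (Polynomial variance).** Under Assumption 2, Assumption 1 holds with constants independent of $\ell$, and for each $T$ every moment of $K$ is bounded on $\Theta$. For every $p\ge1$ and $\nu>0$ there are $C$ and $\ell_0>0$ such that

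$$
\|K\|_p\le CT^\nu\qquad\text{for all }T\ge1,\ \theta\in\Theta,\ 0\le\ell\le\ell_0 .
$$

For an additive reward, $\mathcal LF$ is unbiased. For each $\nu>0$ its variance is $O(T^{4+\nu})$, uniformly in $\theta$ and in all sufficiently small $\ell\ge0$.

The strength of the chaos affects the constant, but not the power of $T$.

The rank condition does not depend on the policy, and a single actuator typically suffices. Let $f^{\mathrm{ol}}(s,a,\theta)$ be a smooth plant without switching, with $m\ge1$ actuators. Suppose it sends $\mathcal S\times[-1,1]^m\times\bar\Theta$ into a compact set $\mathcal S\ni s_0$. Close the loop with $a=\tanh(\pi_\phi(s)+\sigma w)$, where $\sigma>0$, $\pi$ is smooth, and $\phi$ ranges over a bounded open convex set.

**Proposition 1 (Analytic and generic plants).** Assumption 2 holds, with parameter $(\phi,\theta)$ and for every such policy, in each of the following cases.

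(a) The plant is real analytic in $(s,a)$. For some $k$, all $s\in\mathcal S$ and all $\theta\in\bar\Theta$, the set of states reachable in exactly $k$ steps with actions in $(-1,1)^m$ has nonempty interior.

(b) The plant belongs to a residual, hence dense, subset of $C^\infty(\mathbb R^{n+m+d},\mathbb R^n)$ in the Whitney topology. This subset depends only on $n$, $m$ and $d$.

The proofs are in Appendix C.

### 4.5 Co-design without Truncation

Let Assumption 2 hold for the joint parameter $(\phi,\theta)$, with $d_\phi=\dim\phi$. Let both per-step rewards satisfy the bounds required of additive rewards.

Draw $T$ independently of the noise, with $\mathbb P(T>t)=\gamma^t$. The expected undiscounted sum of the first $T$ rewards is then the infinite-horizon discounted return. Theorem 1 therefore gives estimators of the four quantities in (1).

Average each estimator over its own $M$ rollouts. Let $\tilde A$ be the Frobenius projection of $\hat A$ onto the symmetric matrices $\preceq-\mu\,\mathrm{Id}$, with $\mu$ as in Assumption 3 below. The design update is

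$$
\theta_{j+1}=\Pi_{\Theta_0}\Big(\theta_j+\alpha\big(\hat g_\theta-\hat B^\top\tilde A^{-1}\hat g_\phi\big)\Big). \tag{3}
$$

**Assumption 3 (Inner problem).** On a compact convex design set $\Theta_0$, there is a continuous branch $\phi^\star(\theta)$ of stationary points of $J^\pi$ at which $A\preceq-\mu\,\mathrm{Id}$, with $0<\mu\le1$. At each design, an inner solver returns a policy within distance $\delta$ of $\phi^\star(\theta)$. The branch and the returned policies lie in the parameter domain of Assumption 2.

**Theorem 4 (Convergence of co-design).** In the setting above, let Assumptions 2 and 3 hold. There are $C$ and $\ell_0>0$, depending only on the closed-loop simulator and the rewards, with the following property. Put

$$
Q=C\Big(\frac{d_\phi}{\mu(1-\gamma)}\Big)^C,\qquad\alpha=\frac1Q .
$$

For $\ell\le\ell_0$, the iteration (3) satisfies

$$
\frac1N\sum_{j<N}\mathbb E\|\mathcal G(\theta_j)\|^2\le10\,Q^2\Big(\frac1N+\frac1M+\delta^2\Big),
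$$

where $\mathcal G(\theta)=\alpha^{-1}\big(\Pi_{\Theta_0}(\theta+\alpha\nabla\mathcal J(\theta))-\theta\big)$ is the gradient mapping of the exact infinite-horizon objective.

With $\delta=O(\epsilon/Q)$, an $\epsilon$-stationary design thus takes $O(Q^4\epsilon^{-4})$ rollouts of mean length $1/(1-\gamma)$, apart from those used by the inner solver. The proof is in Appendix D.

## 5 Examples

In the first two examples the states can be read as angles. There is no switching, and the Jacobians do not depend on $s$ or $\theta$. The uniformity that compactness provides in Appendix C is then automatic, so Theorem 3 applies whenever the rank condition holds.

**Looking ahead is necessary.** Consider a planar system whose actuator sets a heading:

$$
s_{t+1}=4s_t+(\cos w_t,\sin w_t)+\theta e_1 .
$$

The two-step noise Jacobian has determinant $4\sin(w_1-w_0)$. The rank condition holds, so (2) has polynomial variance.

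Call an estimator for terminal rewards $R(s_T)$ *causal* if it has the form $\nabla R(s_T)^\top S_T+R(s_T)W$, where

$$
S_{t+1}=4S_t+e_1+u_t(-\sin w_t,\cos w_t),\qquad S_0=0 .
$$

Here $u_t$ is a function of $w_0,\dots,w_t$, the weight $W$ is any random variable, and neither depends on $R$. This class contains backpropagation and every feedback rule for transferring the perturbation to the noise.

**Proposition 2 (Causal estimators explode).** Every causal estimator has $L^2$ norm at least $0.3\cdot1.6^{T-1}$ on one of the rewards $\cos s^1$, $\sin s^1$, $\cos s^2$, $\sin s^2$.

*Proof.* The component of $S_{t+1}$ along $(\cos w_t,\sin w_t)$ does not involve $u_t$, and $S_t$ is independent of $w_t$. For every angle $\varphi$,
$$
\mathbb E\cos^2(w_t-\varphi)\ge(1-e^{-2})/2>0.65^2 .
$$
Hence $x_t=(\mathbb E\|S_t\|^2)^{1/2}$ satisfies $x_1\ge0.65$ and $x_{t+1}\ge0.65(4x_t-1)$. By induction, $x_{t+1}\ge1.6x_t$. The squares of the four estimates sum to $\|S_T\|^2+2W^2$, so one estimate has $L^2$ norm at least $x_T/2$. ∎

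**Saturation and dead zones.** Let $s_{t+1}=4s_t+h(w_t)+\theta$, where $h$ is smooth with bounded derivatives. For $h=\tanh$ the rank condition holds and the variance is polynomial.

Now suppose $h$ is constant on $[-1,1]$. With probability at least $0.68^T$ every $G_t$ vanishes, and then $\|X\|\ge4^{T-1}$. By Theorem 2, every first-order estimator for test rewards, biased or not, has $MV\ge2.72^T/128$.

**Switching.** Let an actuator state $x$ drive a noise-free plant $y$:

$$
x^+=\tanh\big(f^1(x,y,\theta,\operatorname{sign}x)+w\big),\qquad y^+=f^2(x,y,\theta,\operatorname{sign}x).
$$

Take $f^1$ and $f^2$ smooth and bounded. The matrix in Assumption 2(b) is diagonal, with entries $(1-(x^+)^2)^2+\tanh^2x^+$ and $1$. It is therefore uniformly positive definite. Assumption 2(c) holds with $k=2$ if $\partial_xf^2\ne0$ for almost every $x$, for all values of the other arguments. The plant may be both discontinuous and chaotic.

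## 6 Discussion

Backpropagation inverts the square part of $D$ that belongs to the states. The estimator (2) uses the pseudoinverse of all of $D$. Chaos makes the first operation exponentially ill-conditioned. By Corollary 1, only the conditioning of the second is an obstruction.

Chaos that the noise cannot reach does remain an obstruction, even for ordinary rewards. Suppose part of the state evolves on its own, $y_{t+1}=f^y(y_t,\theta)$, inside a bounded open convex set. Suppose the rest satisfies Assumption 2 for every sequence of values of $y$ in the closure of that set. The proof of Theorem 3 is unchanged if the $y_t$ are treated as extra parameters. The chain rule then gives an unbiased estimator of size
$$
\mathrm{poly}(T)\,\big(1+\max_t\|\mathrm dy_t/\mathrm d\theta\|\big).
$$
The last factor cannot be removed from this bound, because a reward linear in $y_t$ has a true gradient of size $\|\mathrm dy_t/\mathrm d\theta\|$.

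### 6.1 Limitations

The results are theoretical, and we have not tested the estimator numerically. The constant in Theorem 3 depends on the simulator. It may be very large when the noise is weak or when there are few actuators for many states. Transversality excludes contacts that the noise reaches only after a delay, although Theorem 1 still covers them when $K$ has enough moments.

The lower bound concerns general trajectory rewards and first-order estimators on sampled rollouts. A particular additive reward may be easier. The characterization treats all moments together, and does not determine the optimal variance exactly. Finally, Theorem 4 assumes an inner solver and gives stationarity, not global optimality.

## 7 Conclusion

We gave an unbiased design-gradient estimator whose size is controlled by the least-norm solution of the linearized dynamics. We showed that the same solution limits every unbiased first-order estimator of trajectory rewards. For accessible simulators on compact state spaces, including generic smooth plants with one noisy actuator and accessible systems with transversal switching, the variance is polynomial in the horizon. Under a nondegenerate inner optimum, the co-design gradient of these systems can be estimated without smoothing, truncation or a critic.

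## References

- A. S. Anand and S. Gros. Co-designing stochastic systems with model predictive control in closed loop. arXiv:2612.04085, 2026.
- A. S. Anand, X. Shen, M. P. Deisenroth, and S. Gros. Gradient-based co-design of systems and reinforcement learning policies with differentiable simulators. arXiv:2611.19329, 2026.
- S. P. Bangaru, T.-M. Li, and F. Durand. Unbiased warped-area sampling for differentiable rendering. *ACM Transactions on Graphics*, 39(6), 2020.
- G. Ciccotti, R. Kapral, and E. Vanden-Eijnden. Blue moon sampling, vectorial reaction coordinates, and unbiased constrained dynamics. *ChemPhysChem*, 6, 2005.
- E. Fournié, J.-M. Lasry, J. Lebuchoux, P.-L. Lions, and N. Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance and Stochastics*, 3, 1999.
- S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155, 2016.
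- E. Gobet and R. Munos. Sensitivity analysis using Itô–Malliavin calculus and martingales, and application to stochastic optimal control. *SIAM Journal on Control and Optimization*, 43, 2005.
- M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.
- M. Hairer and A. J. Majda. A simple framework to justify linear response theory. *Nonlinearity*, 23, 2010.
- M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Annals of Mathematics*, 164, 2006.
- M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18, 1989.
- B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28, 1990.
- S. Kuksin, V. Nersesyan, and A. Shirikyan. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. *Geometric and Functional Analysis*, 30, 2020.
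- L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.
- A. Ni. Differentiating unstable diffusion. arXiv:2503.00718, 2025.
- K. Onoda, P. Parmas, M. Yaguchi, and Y. Matsuo. Does "Do differentiable simulators give better policy gradients?" give better policy gradients? arXiv:2604.18161, 2026.
- P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
- P. Parmas and M. Sugiyama. A unified view of likelihood ratio and reparameterization gradients. *AISTATS*, 2021.
- Y. Peng, M. C. Fu, J.-Q. Hu, and B. Heidergott. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research*, 66, 2018.
- L. Shu et al. Same physics, different gradients: A state-of-the-art report on differentiable physics simulation. arXiv:2611.12162, 2026.
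- A. Srivastava. Environment parameter gradient theorem for co-design in reinforcement learning. arXiv:2607.12590, 2026.
- H. J. Suh, M. Simchowitz, K. Zhang, and R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.
- Q. Wang, R. Hu, and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *Journal of Computational Physics*, 267, 2014.
- J. Xu et al. Accelerated policy learning with parallel differentiable simulation. *ICLR*, 2022.

## A Derivation of the Least-Norm Estimator

### A.1 Integration by Parts

**Lemma 1.** Let $U$ be smooth on $\Omega\times\Theta$ and vanish for $z$ outside a compact subset of $\Omega$. Then $\partial_v\mathbb EU=\mathbb E\,\mathcal L_vU$.

*Proof.* Consider the vector field
$$
\mathcal X=\partial_v+\sum_i(Xv)_i\,\tilde\partial_i
$$
on $\Omega\times\Theta$. It satisfies $\mathcal Xc=(\partial_\theta c)v+DXv=0$.

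The map $(s,w,\theta)\mapsto(c,w,\theta)$ has Jacobian determinant one, since $\partial c/\partial s$ is triangular with unit diagonal. It therefore gives local coordinates in which volume, and hence divergence, is unchanged. In these coordinates $\mathcal X$ has components $(0,u,v)$, where $u$ is the noise part of $Xv$.

Let $\bar u(w,\theta)$ and $\bar U(w,\theta)$ be the values of $u$ and $U$ on the rollout, that is, at $c=0$. We obtain

$$
\mathcal XU=\partial_v\bar U+\bar u^\top\nabla_w\bar U,\qquad
\operatorname{div}_w\bar u=\operatorname{div}\mathcal X=\sum_i\big(\tau_i'\,(Xv)_i+\tilde\partial_i(Xv)_i\big). \tag{4}
$$

These identities hold on the open set of $(w,\theta)$ whose rollout lies in $\Omega$. The pairs whose rollout lies in a given compact subset of $\Omega$ form a closed set, because $c$ is continuous on that subset. Hence $\bar U$ and $\bar U\bar u$, extended by zero, are smooth and compactly supported in $w$.

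It follows that $\partial_v\mathbb E\bar U=\mathbb E\,\partial_v\bar U$. Gaussian integration by parts gives

$$
\mathbb E\big[\bar u^\top\nabla_w\bar U+\bar U(\operatorname{div}_w\bar u-w^\top\bar u)\big]=0 .
$$

Adding these two identities and using (4) proves the lemma. ∎

### A.2 Proof of Theorem 1

**(a)** Order the variables by time. Then $D$ is block banded with bounded blocks, and each block depends on at most $2n+m$ coordinates of $z$. For every $\zeta\in\{\pm1\}^q$ this gives

$$
\|D\|+\|\tilde\partial_\zeta D\|\le C,\qquad
\|\partial_\theta c\|+\|\tilde\partial_\zeta\partial_\theta c\|\le C\sqrt T .
$$

In particular $K\ge1/C$ and $\|X\|\le CK\sqrt T$. Differentiating $D^+=D^\top(DD^\top)^{-1}$ gives

$$
\tilde\partial_\zeta D^+=-D^+(\tilde\partial_\zeta D)D^++(\mathrm{Id}-D^+D)(\tilde\partial_\zeta D)^\top(DD^\top)^{-1}.
$$

The matrix $\mathrm{Id}-D^+D$ is an orthogonal projection, and $\|(DD^\top)^{-1}\|=K^2$. So $\|\tilde\partial_\zeta D^+\|\le CK^2$, and

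$$
\|\zeta^\top\tilde\partial_\zeta X\|\le\sqrt q\,\|\tilde\partial_\zeta X\|\le CK^2T .
$$

Averaging over $\zeta$ gives the same bound for $\sum_i\tilde\partial_iX_i$. Together with $\|b\|\le\sqrt q+\|w\|$, this proves (a).

**(b)** Test rewards are covered by Lemma 1. We extend that lemma to every smooth $U$ for which $U$, $\mathcal L_vU$ and $U\|Xv\|$ have a moment of some order greater than one, locally bounded in $\theta$.

Put $y_i=\log|\sinh z_i|$ on switching coordinates and $y_i=z_i$ otherwise. These coordinates identify each of the finitely many components of $\Omega$ with $\mathbb R^q$, and $\tilde\partial_i=\partial/\partial y_i$.

Let $\psi_r=\psi(y/r)$, where $\psi$ is a smooth, compactly supported cutoff that equals one near zero. Applying Lemma 1 to $\psi_rU$ along a segment in $\Theta$ gives

$$
\mathbb E_{\theta+v}[\psi_rU]-\mathbb E_\theta[\psi_rU]
=\int_0^1\mathbb E_{\theta+tv}\big[\psi_r\mathcal L_vU+U(\tilde\nabla\psi_r)^\top Xv\big]\,\mathrm dt .
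$$

Since $\|\tilde\nabla\psi_r\|=O(1/r)$, dominated convergence yields
$$
\mathbb E_{\theta+v}U-\mathbb E_\theta U=\int_0^1\mathbb E_{\theta+tv}\,\mathcal L_vU\,\mathrm dt .
$$

At each $\theta$, the rollout is almost surely continuous in the parameter, because it avoids the switching surfaces. By uniform integrability, $\mathbb E_\theta\mathcal L_vU$ is continuous in $\theta$. This proves the extension.

By (a) and Hölder's inequality, the extension applies to the rewards in (b). Without switching, solving the linearized dynamics with $u=0$ gives $K\le TC^T$, so the moment condition holds.

**(c)** Call a function *tame* if, on rollouts, it and each of its iterated derivatives is bounded by a polynomial in $T+K+\|w\|$. Derivatives are taken along the $\tilde\partial_i$ and unit parameter directions. The polynomial may depend on the order of the derivative, but not on $T$ or $d$.

An additive reward is tame. So are the entries of $D$, $(\partial_\theta c)v$ and $b$. A derivative of $(DD^\top)^{-1}$ of fixed order is a sum of boundedly many products. The factors are $(DD^\top)^{-1}$, of norm $K^2$, and derivatives of $DD^\top$, of bounded norm. So the entries of $(DD^\top)^{-1}$ are tame.

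Tameness is preserved by derivatives, products and sums of $O(T)$ terms. It is therefore preserved by $\mathcal L_v$, which gives the pointwise bound. The formula for the derivatives follows by applying the extension in (b) repeatedly. ∎

## B The Lower Bound

### B.1 Proof of Theorem 2

The set of $w$ whose rollout lies in $\Omega$ and has $\|Xv\|>x$ is open. Call its probability $P_x$, and assume $P_x>0$. Intersecting it with a ball if necessary, choose an open subset $O$ with
$$
\mathbb P(O)=\min\{P_x,\,1/(2M)\}.
$$
Let $a(w)$ be smooth and compactly supported in $O$, with $0\le a\le1$.

**A reward that vanishes on all rollouts.** On the rollout with noise $w$, write $Xv=D^\top\lambda(w)$. This is possible with $\lambda=-(DD^\top)^{-1}(\partial_\theta c)v$. Let $N(w)=\|Xv\|$ on that rollout. With $\theta$ frozen at the given value, define

$$
F_0(z)=\frac{a(w)}{N(w)}\,\lambda(w)^\top c(z,\theta).
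$$

This function is smooth on $\Omega$. On rollouts at $\theta$ we have $F_0=0$ and $\tilde\nabla F_0=a\,Xv/\|Xv\|$.

The rollouts with $w\in\operatorname{supp}a$ form a compact set. Measure distances in the coordinates $y$ of Appendix A.2. For small $\varrho$, on the $\varrho$-neighborhood of this set we have $\|\tilde\nabla F_0\|\le4/3$, and hence $|F_0|\le4\varrho/3$.

Take a cutoff $\psi$ supported in that neighborhood and equal to one near the compact set, with $0\le\psi\le1$ and $\|\tilde\nabla\psi\|\le2/\varrho$. Then $F=\psi F_0/4$ is a test reward. By Lemma 1, its derivative is

$$
g:=\partial_vJ=\tfrac14\mathbb E[aN]\ge\tfrac x4\,\mathbb Ea . \tag{5}
$$

**Comparison with the zero reward.** Run the estimator on $F$ and on the zero reward with the same randomness. Let $\Delta$ be the difference of the outputs, so that $\|\Delta-g\|_p\le2V$.

Let $\mathcal E$ be the event that some sampled noise sequence lies in $O$. Then $\mathbb P(\mathcal E)\le M\mathbb P(O)\le1/2$. Outside $\mathcal E$ the observations agree, so $\Delta=0$. Hence
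$$
g/2\le\mathbb E|\Delta-g|\le2V .
$$
Letting $a$ increase to the indicator of $O$ in (5) gives $x\,\mathbb P(O)\le16V$.

If $\mathbb P(O)=1/(2M)$, then $x\le32MV$ and both claims are trivial. Otherwise $\mathbb P(O)=P_x$, and the first claim follows.

Suppose in this second case that the estimator is unbiased. Then $\mathbb E(\Delta-g)=0$, and Hölder's inequality gives

$$
\frac g2\le g\,\mathbb P(\mathcal E^c)=\mathbb E\big[(\Delta-g)\mathbf 1_{\mathcal E}\big]\le2V(MP_x)^{1-1/p}.
$$

With (5) this yields $xP_x^{1/p}\le16MV$, which proves the second claim. ∎

### B.2 Proof of Corollary 1

Apart from smoothness, Lemma 1, Theorem 1(a) and Theorem 2 use Assumption 1 only at the parameter value where the derivative is taken. They therefore apply to kicks.

Lemma 1, Theorem 1(a) and Hölder's inequality show that (a) implies (c). Clearly (c) implies (b).

Assume (b). For a kick, $Xv=D^+e$ for a standard basis vector $e\in\mathbb R^{nT}$. Theorem 2 with exponent $2p$ gives
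$$
\mathbb P(\|D^+e\|>x)\le(32MV/x)^{2p}.
$$
Integrating, $\mathbb E\|D^+e\|^p\le2(32MV)^p$. Since $K\le\sum_e\|D^+e\|$, we get $\|K\|_p\le64\,nTMV$, which is (a). ∎

## C Accessible Simulators

### C.1 Proof of Theorem 3

**Step 1: Assumption 1.** On a switching coordinate, $\tilde\partial=(\tanh(s)/s)\,s\,\partial_s$. The operator $s\,\partial_s$ commutes with rescaling, and $\chi'$ has compact support. So every iterated $\tilde\partial$-derivative of $\chi(s/\ell)$ is bounded uniformly in $\ell$. This gives the derivative bounds.

For $i\in I$, transversality implies $\partial_w\bar f^i\ne0$ wherever $\bar f^i=0$. This zero set is therefore null in $w$, and rollouts almost surely avoid the switching surfaces.

**Step 2: a backward inequality.** We have $K=\sup_{\lambda\ne0}\|\lambda\|/\|D^\top\lambda\|$. Fix $\lambda=(\lambda_0,\dots,\lambda_{T-1})$ and set $\lambda_T=0$. The components of $D^\top\lambda$ are

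$$
\Gamma_{t+1}\lambda_t-P_{t+1}^\top\lambda_{t+1}\qquad\text{and}\qquad-G_t^\top\lambda_t .
$$

Let $r_t$ be the norm of this pair, so that $\sum_tr_t^2=\|D^\top\lambda\|^2$. Let $L$ bound all $\|P_t\|$ and $\|G_t\|$. Transversality gives

$$
e^{-\kappa(1+\|w_t\|)}\|\lambda_t\|\le\|\Gamma_{t+1}\lambda_t\|+\|G_t^\top\lambda_t\|\le L\|\lambda_{t+1}\|+2r_t .
$$

With $\Lambda_t=(L+2)e^{\kappa(1+\|w_t\|)}\ge2$, this becomes

$$
\|\lambda_t\|\le\Lambda_t\big(\|\lambda_{t+1}\|+r_t\big). \tag{6}
$$

The $\Lambda_t$ are independent and have moments of all orders. Iterating (6) gives $K\le T\prod_t\Lambda_t$. So for fixed $T$, every moment of $K$ is bounded on $\Theta$.

**Step 3: good windows.** Let $\eta>\ell$. Call the window of times $i,\dots,i+k-1$ *good* if both of the following hold:

- every switching coordinate of $s_i,\dots,s_{i+k-1}$ exceeds $\eta$ in absolute value;
- the $n$th singular value of $\partial s_{i+k}/\partial(w_i,\dots,w_{i+k-1})$ exceeds $\eta$.

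Consider a good window with last index $e=i+k-1\le T-1$. Write $\Phi_j=P_j\Gamma_j^{-1}$ for the ordinary state Jacobian. Within the window, $\|\Gamma_j^{-1}\|\le1/\tanh\eta$. For $i\le j<e$ we therefore have
$$
\|\lambda_j-\Phi_{j+1}^\top\lambda_{j+1}\|\le r_j/\tanh\eta .
$$

It follows that $\lambda_j$ differs from $\Phi_{j+1}^\top\cdots\Phi_e^\top\lambda_e$ by at most $C_\eta\sum_{l=i}^er_l$. Also $\partial s_{i+k}/\partial w_j=\Phi_e\cdots\Phi_{j+1}G_j$ and $\|G_j^\top\lambda_j\|\le r_j$. Hence, enlarging $C_\eta$,
$$
\big\|(\partial s_{i+k}/\partial w_j)^\top\lambda_e\big\|\le C_\eta\sum_{l=i}^er_l\qquad(i\le j\le e).
$$
The bound on the singular value now gives, after enlarging $C_\eta$ again,

$$
\|\lambda_e\|\le C_\eta\sum_{l=i}^er_l . \tag{7}
$$

**Step 4: bad windows are rare.** Let $\Psi(\xi,w)$ be continuous, with $\xi$ in a compact set. Suppose $\Psi(\xi,w)\neq0$ almost surely for each $\xi$. The functions $\xi\mapsto\mathbb P(|\Psi(\xi,w)|\le\eta)$ are upper semicontinuous and decrease to zero as $\eta\downarrow0$. By Dini's theorem they converge uniformly.

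Apply this to each $\bar f^i$ with $i\in I$, using Step 1. Apply it also to the $n$th singular value of the Jacobian of each of the finitely many $k$-step maps in Assumption 2(c). When the first condition for a good window holds, the simulator coincides locally with one of those maps, because $\eta>\ell$.

A union bound now gives a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that

$$
\mathbb P\big(\text{the window starting at $i$ is bad}\ \big|\ w_0,\dots,w_{i-2}\big)\le\omega(\eta)
$$

for all $i\ge1$, $\theta\in\Theta$ and $\ell<\eta$.

**Step 5: reduction to waiting times.** Extend the rollout beyond time $T$. For each $t<T$, divide the times $t,t+1,\dots$ into consecutive groups of $k+1$. Call a group good if its last $k$ times form a good window. Let $e_t$ be the last time of the first good group. It is almost surely finite when $\omega(\eta)<1$. Put

$$
Y_t=\prod_{j=t}^{e_t}\Lambda_j,\qquad Y=\max_{t<T}Y_t .
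$$

If $e_t\le T-1$, use (7) at $e_t$ and iterate (6) back to $t$. Otherwise iterate (6) from $\lambda_T=0$. In both cases

$$
\|\lambda_t\|\le(1+C_\eta)\,Y\sum_{j=t}^{\min(e_t,\,T-1)}r_j .
$$

Since $\Lambda_j\ge2$, each such sum has at most $Y$ terms. Each $r_j$ therefore occurs in at most $Y$ of the sums. The Cauchy–Schwarz inequality gives $\|\lambda\|^2\le(1+C_\eta)^2Y^4\sum_jr_j^2$, that is,

$$
K\le(1+C_\eta)Y^2 . \tag{8}
$$

**Step 6: moments.** Let $p'=\max\{2p,2/\nu\}$. Let $Z$ be the product of the $\Lambda_j$ over one group, and put $a_0=(\mathbb EZ^{2p'})^{1/2}$. This constant does not depend on $\eta$. Choose $\eta$ with $a_0\sqrt{\omega(\eta)}\le1/2$, and set $\ell_0=\eta/2$.

Conditionally on the noise before a group, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[Z^{p'}\mathbf 1_{\text{bad}}\big]\le\tfrac12,\qquad\mathbb EZ^{p'}\le a_0 .
$$
Summing over the position of the first good group,
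$$
\mathbb EY_t^{p'}\le\sum_{l\ge0}2^{-l}a_0=2a_0 .
$$

Hence $\mathbb EY^{p'}\le2a_0T$, and (8) gives
$$
\|K\|_p\le(1+C_\eta)(2a_0T)^{2/p'}\le CT^\nu .
$$

Finally, an additive reward satisfies $|F|+\|\partial_\theta F\|\le CT$ and $\|\tilde\nabla F\|\le C\sqrt T$. Theorem 1(b) gives unbiasedness. Theorem 1(a) gives $\mathbb E\|\mathcal LF\|^2\le CT^4\|K\|_8^4$. The bound on $K$ with $p=8$ and exponent $\nu/4$ proves the variance claim. ∎

### C.2 Proof of Proposition 1

Assumption 2(a) holds by compactness and because $\tanh$ has bounded derivatives. Assumption 2(b) holds with $\kappa=0$.

For a fixed initial state and fixed parameters, the map from noise sequences to action sequences is a triangular diffeomorphism onto $(-1,1)^{mk}$. It therefore suffices to show that the open-loop map $(a_0,\dots,a_{k-1})\mapsto s_k$ has rank $n$ almost everywhere.

**(a)** By Sard's theorem, this map has rank $n$ at some point. Some $n\times n$ minor of its Jacobian is then a nonzero analytic function on the cube, so its zero set is null.

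**(b)** Let $x$ be the first action coordinate, and put $r=2n+m+d$. At a point $(s,a,\theta)$, consider the Taylor coefficients in $x$, of orders $0,\dots,r$, of

$$
\Phi=\partial_sf^{\mathrm{ol}}\qquad\text{and}\qquad h=\partial_xf^{\mathrm{ol}} .
$$

They are independent coordinates of the $(r+1)$-jet of the plant. Define two semialgebraic sets of jets.

- $\Sigma_1$ consists of the jets for which these coefficients of $\Phi y$ all vanish for some vector polynomial $y(x)$ of degree at most $r$ with one entry identically $1$. Each $y$ imposes $n(r+1)$ independent linear conditions, and $y$ has $(n-1)(r+1)$ free coefficients. So $\Sigma_1$ has codimension at least $r+1$.
- $\Sigma_2$ consists of the jets for which $\Phi$ is invertible at the point and the $r+1$ coefficients of $\Phi^{-1}h$ do not span $\mathbb R^n$. For fixed $\Phi$, these coefficients are an invertible linear function of those of $h$. So $\Sigma_2$ has codimension $r+2-n$.

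Both codimensions exceed $n+m+d$, the dimension of the domain. Thom's transversality theorem states that the maps whose jet extension is transverse to a given submanifold form a residual set (Golubitsky and Guillemin, 1973, Theorem II.4.9). Apply it to the finitely many strata of $\Sigma_1$ and $\Sigma_2$. By the dimension count, we obtain a residual set of plants whose jets avoid both sets. Fix such a plant.

Suppose $\Phi$ were singular on a set of positive measure in a line parallel to the $x$-axis. Pass to a subset of positive measure on which the rank is constant and one fixed minor of that size is nonzero. Near an accumulation point in this subset, Cramer's rule gives a smooth $y(x)$, with one entry equal to $1$, such that $\Phi y=0$ on the subset. A smooth function of one variable has zero Taylor series at an accumulation point of its zeros. The jet at that point would lie in $\Sigma_1$, a contradiction.

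In the same way, avoiding $\Sigma_2$ shows that $\lambda^\top\Phi^{-1}h$ vanishes only on a null subset of each such line, for every $\lambda\ne0$. By Fubini's theorem we conclude the following. For every $(s,\theta)$ and every proper subspace $W\subset\mathbb R^n$, for almost every $a$, the matrix $\Phi$ is invertible and $\Phi^{-1}h\notin W$. The fields $\Phi^{-1}h$ are those of discrete-time accessibility theory (Jakubczyk and Sontag, 1990).

Let $W_t$ be the image of $\partial s_t/\partial(a_0,\dots,a_{t-1})$. Both $s_t$ and $W_t$ are determined before $a_t$ is chosen, and $W_{t+1}\supseteq\Phi W_t+\mathbb Rh$. So for almost every $a_t$,
$$
\dim W_{t+1}\ge\min\{n,\ \dim W_t+1\}.
$$
Hence $W_n=\mathbb R^n$ almost everywhere, and Assumption 2(c) holds with $k=n$. ∎

## D Convergence Analysis

We prove Theorem 4. Below, "polynomial" means bounded by a fixed polynomial in $d_\phi/(\mu(1-\gamma))$.

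**Derivatives of the returns.** Each discounted return equals $\sum_{t\ge1}\mathbb P(T=t)\,J_t$, where $J_t$ is the expected sum of the first $t$ rewards.

By Theorems 1(c) and 3, the estimators of the derivatives of $J_t$ up to order three have second moments at most $Ct^C$ in operator norm. Only finitely many moments of $K$ are involved, so one $\ell_0$ suffices. The series may therefore be differentiated term by term.

Thus $J^\pi$ and $J^{\mathrm D}$ are $C^3$ with polynomial derivative bounds. The random-horizon estimators are unbiased and have polynomial second moments. The estimators of $A$ and $B$ have rank at most $d_\phi$, so these bounds also hold in Frobenius norm.

By the implicit function theorem and continuity of the branch, $\phi^\star$ is $C^1$ with derivative $-A^{-1}B$. Formula (1) then shows that $\nabla\mathcal J$ has a polynomial Lipschitz constant on $\Theta_0$.

**Error of one step.** Let $e_\theta$, $e_\phi$, $e_A$ and $e_B$ be the errors of $\hat g_\theta$, $\hat g_\phi$, $\tilde A$ and $\hat B$ relative to the exact values at $(\phi^\star(\theta),\theta)$.

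Each has conditional mean square at most a polynomial times $\delta^2+1/M$. The term $\delta^2$ comes from evaluating at the returned policy, and $1/M$ from sampling. The projection that defines $\tilde A$ does not increase the Frobenius distance to $A$.

Since $\|A^{-1}\|$ and $\|\tilde A^{-1}\|$ are at most $1/\mu$, the error $e$ of the direction in (3) satisfies

$$
\|e\|\le\|e_\theta\|+\frac{\|e_B\|\,\|\hat g_\phi\|}{\mu}+\frac{\|B\|\,\|e_A\|\,\|\hat g_\phi\|}{\mu^2}+\frac{\|B\|\,\|e_\phi\|}{\mu}.
$$

The four batches are conditionally independent. So for large enough $C$,
$$
\mathbb E\|e\|^2\le Q(\delta^2+1/M).
$$
Enlarge $C$ so that $Q$ also bounds the Lipschitz constant of $\nabla\mathcal J$ and the oscillation of $\mathcal J$ on $\Theta_0$.

**Ascent.** The remaining argument is standard (Ghadimi et al., 2016). Let $\Delta_j=\theta_{j+1}-\theta_j$, and let $e_j$ be the error at step $j$. The projection in (3) gives $\langle\nabla\mathcal J(\theta_j)+e_j,\Delta_j\rangle\ge Q\|\Delta_j\|^2$. Smoothness then gives

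$$
\mathcal J(\theta_{j+1})-\mathcal J(\theta_j)\ge\tfrac Q2\|\Delta_j\|^2-\|e_j\|\,\|\Delta_j\|\ge\tfrac Q4\|\Delta_j\|^2-\|e_j\|^2/Q .
$$

The projection is nonexpansive, so $\|\mathcal G(\theta_j)\|\le Q\|\Delta_j\|+\|e_j\|$. Hence

$$
\|\mathcal G(\theta_j)\|^2\le8Q\big(\mathcal J(\theta_{j+1})-\mathcal J(\theta_j)\big)+10\|e_j\|^2 .
$$

Taking expectations and averaging over $j<N$ bounds the mean of $\|\mathcal G(\theta_j)\|^2$ by $8Q^2/N+10Q(\delta^2+1/M)$. Since we may take $Q\ge1$, this proves the theorem. ∎
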